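\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}

\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\Dom}{dom}
\DeclareMathOperator{\st}{st}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\Sh}{F_{\mathrm{halt}}}
\newcommand{\So}{F_{\mathrm{opt}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\renewcommand{\labelenumi}{(\alph{enumi})}

\title{The Tail of Chaitin's $\Omega$ and the Fine Size\\
of Halting Self-Similar Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
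Tadaki's halting self-similar set consists of the infinite concatenations
of halting programs of an optimal prefix-free computer.
It has Hausdorff dimension one, Lebesgue measure zero, and no random point.
We ask how far it is from having positive measure, and how far its best
points are from being random.
The tail of the series for $\Omega$ provides the right scale, and on this
scale the two distances are real numbers, the Hausdorff defect $\delta_H$
and the algorithmic defect $\delta_A$.
We prove that every optimal computer satisfies
$0\le\delta_A\le1$ and $1+\delta_A\le\delta_H\le4$.
Conversely, each pair of computable reals in this trapezoid is obtained
from any given optimal computer by renaming its programs, without changing
their lengths or outputs.
An optimal computer whose programs can be enumerated from left to right has
$(\delta_A,\delta_H)=(1,4)$.
A computer that is universal by adjunction has $(\delta_A,\delta_H)=(0,1)$,
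and in that case a series test determines the Hausdorff measure for every
gauge $h$ such that $h(r)/r$ is nonincreasing.
\end{abstract}

\medskip
\textbf{Key words}: Kolmogorov complexity, Chaitin's $\Omega$,
halting self-similar set, Hausdorff measure, randomness deficiency,
online bidding.

\medskip
\textbf{2020 Mathematics Subject Classification}:
Primary 68Q30; Secondary 03D32, 28A78, 28A80.

\section{Introduction}

Let $U$ be an optimal prefix-free computer.
Tadaki \cite{Tadaki} introduced the halting self-similar set $\Sh$, whose
points have binary expansions $q_1q_2q_3\dotsm$ in which every $q_i$ is a
halting program of $U$.
From the divergence of his generalized halting probability
$\Omega^D=\sum_{p\in\Dom U}2^{-\abs{p}/D}$ for $D>1$, he deduced that $\Sh$
has Hausdorff dimension one.
He also showed that $\Sh$ is Lebesgue null and contains no random point,
although some $x\in\Sh$ satisfies $H(x_n)\ge n-o(n)$.
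Here $H$ is prefix complexity and $x_n$ consists of the first $n$ bits of $x$.
His construction gives the error term $O(\sqrt n\log n)$.
Thus $\Sh$ narrowly misses both positive measure and randomness.
By how much does it miss them, and does the function $\Omega^D$ determine
the answer, as it determines the dimension?

Ryabko \cite{Ryabko} showed that the Hausdorff dimension of the set of
infinite concatenations of words from a recursively enumerable set is the
supremum of the lower complexity rates of its points (see also
\cite{Staiger93} and \cite[Remark 5.2]{Tadaki}).
The absence of random points, when the words form a prefix-free set of
weight less than one, goes back to Ku\v{c}era \cite{Kucera}.
Staiger \cite{Staiger17} extended the comparison between dimension and
complexity to gauge functions, and Miao \cite{Miao} recently characterized,
under a monotonicity assumption, the gauges giving positive measure to the
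set of reals of a given effective dimension.
In the terminology of Mauldin and Urba\'nski \cite{MU}, $\Sh$ is the limit
set of an irregular infinite iterated function system.
As far as we know, neither the gauges of $\Sh$ nor the least growth of
randomness deficiency in $\Sh$ has been studied.

We shall see that every computable scale is too coarse for our question.
The right scale is
\[
  \tau(n)=\sum_{m\ge n}2^{-H(m)},\qquad \kappa(n)=-\log_2\tau(n).
\]
Up to a constant factor, $\tau(n)$ is the contribution to $\Omega$ of the
programs of length at least $n$.
The function $\kappa$ is an inverse busy beaver function
\cite{BS,Andreev}.
We define the Hausdorff defect $\delta_H$ of a set as the critical exponent
$\alpha$ for the gauge that charges $2^{-n}\tau(n)^{-\alpha}$ for an
interval of length $2^{-n}$.
The algorithmic defect $\delta_A$ is the infimum of those $\alpha\ge0$ for
which some point of the set satisfies $H(x_n)\ge n-\alpha\kappa(n)-O(1)$.

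Our main result is that the defects of $\Sh$ always lie in the trapezoid
\begin{equation}\label{eq:trap}
  0\le\delta_A\le1,\qquad 1+\delta_A\le\delta_H\le4,
\end{equation}
and that every computable point of the trapezoid occurs.
So the two ways of measuring size, which agree on the ordinary scale by
Ryabko's theorem, differ on the scale $\kappa$ for every optimal computer.
Moreover, all the computable points are reached from any one optimal
computer by renaming its programs.
Renaming preserves the complexity function and all the numbers $\Omega^D$,
so these do not determine the defects.
Sensitivity to the placement of pieces is familiar in other parts of
fractal geometry, for instance in \cite{BT} and \cite{JR}.

Two opposite corners of the trapezoid belong to natural classes of
computers.
The usual universal computers, which simulate any other computer after
reading a fixed prefix, give $(0,1)$.
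For them we prove a zero--infinity law for Hausdorff measures, of the kind
known from Jarn\'\i k's theorem (see \cite{BV}).
Optimal computers whose programs can be enumerated from left to right give
$(1,4)$.
For such a computer, a program of length $n$ must begin with about
$\kappa(n)$ prescribed bits.
A point of $\Sh$ therefore pays for a long program before it reaches the
scale at which the gauge would absorb that payment.
Choosing the successive lengths is then an instance of online bidding, whose
optimal deterministic competitive ratio is well known to be $4$
(see \cite{CKNY}).

Section 2 fixes notation and lists the standard facts that we use.
Section 3 introduces the defects and proves the gap between them.
In Section 4 we establish \eqref{eq:trap} and state the zero--infinity law.
Section 5 treats the renaming of programs.
Two longer proofs are placed in the Appendix.

\section{Preliminary definitions}

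We mostly follow the notation of \cite{Tadaki}.
The sets of finite and infinite binary sequences are $X$ and $X^\infty$, and
$\Lambda$ is the empty string.
We write $u\preceq v$ if $u$ is a prefix of $v$, and $u\prec v$ if it is a
proper prefix.
Logarithms have base two, and ``r.e.'' means recursively enumerable.
The \emph{weight} of $S\subset X$ is $\lambda(S)=\sum_{s\in S}2^{-\abs{s}}$.
The sets of concatenations of $j$ elements and of infinitely many elements
of $S$ are $S^j$ and $S^\infty$.
For a measure $\mu$ on $X^\infty$, $\mu(s)$ is the measure of the set of
extensions of $s$.

A \emph{computer} is a partial recursive function $C\colon X\to X$ with
prefix-free domain.
The elements of $\Dom C$ are its \emph{programs}, and
$H_C(s)=\min\{\abs{p}: C(p)=s\}$.
A computer $U$ is \emph{optimal} if $H_U\le H_C+O(1)$ for each computer $C$.
In that case $\Dom U$ is not recursive and $\lambda(\Dom U)<1$.
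Since we shall vary $U$, we fix a separate optimal computer $U_0$ and put
$H=H_{U_0}$ and $\Omega=\lambda(\Dom U_0)$.
We identify $\Omega$ with its binary expansion, and encode numbers and
tuples by strings.
The prefix complexity of $s$ given the string $z$ is $H(s\mid z)$.

Besides subadditivity, we use the following standard facts
\cite{Chaitin,DH}.
\begin{itemize}
\item $H(s)\le\abs{s}+H(\abs{s})+O(1)$, $H(n)\le2\log(n+2)+O(1)$, and
  $H(\Omega_n)\ge n-O(1)$.
\item (Coding theorem.) If $\varphi\ge0$ is lower semicomputable and
  summable, then $\varphi(s)=O(2^{-H(s)})$.
  In particular, $\sum_{\abs{s}=n}2^{-H(s)}=O(2^{-H(n)})$, and any computer
  has $O(2^{n-H(n)})$ programs of length $n$.
\item (Kraft--Chaitin theorem.) If a fixed algorithm enumerates from
  $(z,m)$ a set of weight at most $2^{-m}$, then each element $s$ of that
  set satisfies $H(s\mid z,m)\le\abs{s}-m+O(1)$.
\end{itemize}
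A sequence $x$ is \emph{random} if $H(x_n)\ge n-O(1)$.
This is equivalent to Martin-L\"of randomness.

\begin{definition}[Hausdorff measure]
Let $g\colon\N\to(0,\infty)$ be nondecreasing and let $E\subset X^\infty$.
Put
\[
  \Hm_g(E)=\lim_{N\to\infty}\ \inf_S\ \sum_{s\in S}2^{-\abs{s}}g(\abs{s}),
\]
where $S$ ranges over the sets of strings of length at least $N$ that
contain a prefix of each $x\in E$.
\end{definition}

Up to a constant factor, $\Hm_g(E)$ is the Hausdorff measure of
$\{0.x: x\in E\}$ for the gauge $h(r)=r\,g(\lfloor\log(1/r)\rfloor)$.
Indeed, a set of diameter at most $2^{-n}$ meets at most three closed dyadic
intervals of length $2^{-n}$.
We therefore work in $X^\infty$.
Two principles follow directly from the definition.
\begin{itemize}
\item (Covering.) If $\sum_{s\in S}2^{-\abs{s}}g(\abs{s})<\infty$ and each
  $x\in E$ has infinitely many prefixes in $S$, then $\Hm_g(E)=0$.
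\item (Mass distribution.) If a probability measure $\mu$ is carried by $E$
  and $\mu(s)\le\varepsilon2^{-\abs{s}}g(\abs{s})$ for all sufficiently long
  $s$, then $\Hm_g(E)\ge1/\varepsilon$.
\end{itemize}

\section{Hausdorff and algorithmic defects}

Let $\tau$ and $\kappa$ be as in the Introduction.
The function $\kappa$ is positive and increases to infinity, and
$\kappa(n)\le H(m)$ whenever $m\ge n$.
The first three lemmas are essentially known (compare \cite{BS} and
\cite[Theorems 1 and 3]{Andreev}); we prove them in the form needed here.

\begin{lemma}\label{tail}
\
\begin{enumerate}
\item If $\varphi\colon\N\to[0,\infty)$ is lower semicomputable and
  summable, then $\sum_{m\ge n}\varphi(m)=O(\tau(n))$.
\item If $f$ is total recursive, then $\kappa(f(n))\le\kappa(n)+O(1)$.
  Hence $\kappa(m+n)$ and $\kappa(mn)$ are at most
  $\max\{\kappa(m),\kappa(n)\}+O(1)$.
\item If $f$ is total recursive, nondecreasing and unbounded, then
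  $\kappa(n)=O(\log(f(n)+2))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the coding theorem.
In (b) we may enlarge $f$ so that it is strictly increasing.
Then $\tau(f(n))\ge\sum_{m\ge n}2^{-H(f(m))}$, and $H(f(m))\le H(m)+O(1)$.
For (c), the least $m$ with $f(m)>f(n)$ exceeds $n$ and is computable from
$f(n)$, so $\kappa(n)\le H(f(n))+O(1)$.
\end{proof}

\begin{definition}[thick set]
A set $Q\subset X$ is \emph{thick} if there is $\varepsilon>0$ such that
$\lambda\{q\in Q:\abs{q}\ge n\}\ge\varepsilon\tau(n)$ for all $n$.
\end{definition}

As in \cite{Tadaki}, an \emph{optimal code} for $U$ is a function that
assigns to each string one of its shortest $U$-programs.

\begin{lemma}\label{thick}
Let $U$ be optimal, let $f$ be an optimal code for $U$, and let
$W\subset X$ be infinite and r.e.
Then $f(W)$ is thick, and hence so are $U^{-1}(W)$ and $\Dom U$.
\end{lemma}

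\begin{proof}
Take a recursive injection $\xi\colon X\to W$.
Every $u$ of length $m+1$ satisfies $H_U(\xi(u))\le m+H(m)+O(1)$, and at
least $2^m$ of these $u$ satisfy $H_U(\xi(u))\ge m$.
The corresponding programs $f(\xi(u))$ have total weight at least
$2^{-H(m)-O(1)}$.
Since $f\circ\xi$ is injective, we may sum over $m\ge n$.
\end{proof}

Enumerate $\Dom U_0$ recursively and without repetition as $p_0,p_1,\dotsc$,
and put
\[
  \omega(n)=\sum_{j<n}2^{-\abs{p_j}},\qquad
  \rho(n)=\max\{i: 0.\Omega_i\le\omega(n)\}.
\]
Thus $\rho(n)$ counts the leading bits of $\Omega$ that are correct at
stage $n$.
For $j\le i$, the condition $\rho(n)\ge j$ is decidable from $\Omega_i$.
We call $\rho(\abs{p})$ the \emph{rank} of a string $p$.

\begin{lemma}\label{rank}
The ratio $(\Omega-\omega(n))/\tau(n)$ lies between two positive constants,
and
\[
  \rho(n)-O(1)\le\kappa(n)\le\rho(n)+O(\log(\rho(n)+2)).
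\]
For any computer, the programs of rank at least $j$ have weight $O(2^{-j})$.
\end{lemma}

\begin{proof}
Lemma \ref{tail} (a) bounds the ratio from above.
Every $U_0$-program longer than all of $p_0,\dots,p_{n-1}$ contributes to
$\Omega-\omega(n)$, so Lemmas \ref{thick} and \ref{tail} (b) bound it from
below.
Since $\Omega-\omega(n)\le2^{-\rho(n)}$, we obtain
$\kappa(n)\ge\rho(n)-O(1)$.
From $\Omega_{\rho(n)+1}$ one computes a number $m$ with $\rho(m)>\rho(n)$.
Then $m>n$, and $\kappa(n)\le H(m)$ gives the upper bound.
For the last assertion, apply Lemma \ref{tail} (a) at the least $n$ with
$\rho(n)\ge j$.
\end{proof}

\begin{definition}[defects]
The \emph{Hausdorff defect} and the \emph{algorithmic defect} of
$E\subset X^\infty$ are
\begin{align*}
  \delta_H(E)&=\inf\{\alpha\ge0:\Hm_{\tau^{-\alpha}}(E)>0\},\\
  \delta_A(E)&=\inf\{\alpha\ge0:\exists\,x\in E\ \ \exists\,c\ \
    \forall\,n\ \ H(x_n)\ge n-\alpha\kappa(n)-c\},
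\end{align*}
where $\inf\emptyset=\infty$.
\end{definition}

Neither defect depends on $U_0$, and neither decreases when $E$ is replaced
by a subset.
With $2^{-n}$ in place of $\tau(n)$, they would become $1-\dim_HE$ and
$1-\underline{\dim}_AE$ for nonempty $E$, where $\underline{\dim}_A$ is the
lower algorithmic dimension of \cite{Tadaki}.

\begin{theorem}\label{gap}
Suppose that $E\subset X^\infty$ contains no random sequence.
\begin{enumerate}
\item If $g$ is positive and nondecreasing and
  $\sum_ng(n)2^{-H(n)}<\infty$, then $\Hm_g(E)=0$.
\item $\delta_H(E)\ge1+\delta_A(E)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $a=0$ or $0<a<\delta_A(E)$.
Each $x\in E$ has infinitely many prefixes in
$S=\{s:H(s)\le\abs{s}-a\kappa(\abs{s})\}$, and
\[
  \sum_{s\in S}2^{-\abs{s}}g(\abs{s})
  \le\sum_s2^{-H(s)}\tau(\abs{s})^ag(\abs{s})
  =O\Bigl(\sum_n2^{-H(n)}\tau(n)^ag(n)\Bigr).
\]
With $a=0$, the covering principle gives (a).
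For (b), take $g=\tau^{-a-\gamma}$ with $0<\gamma<1$.
The last sum is then
$\sum_n(\tau(n)-\tau(n+1))\tau(n)^{-\gamma}\le\int_0^1t^{-\gamma}\,dt<\infty$.
Hence $\delta_H(E)\ge a+\gamma$.
\end{proof}

\section{Halting self-similar sets}

For an optimal computer $U$, the halting self-similar set is
$\Sh^U=(\Dom U)^\infty$.
Tadaki also considers its subsets $\Sh^U(W)=(U^{-1}(W))^\infty$ and
$\So^U(f,W)=f(W)^\infty$, where $W$ is an infinite r.e.\ set and $f$ is an
optimal code.
By Lemma \ref{thick}, the next theorem applies to all three.

\begin{theorem}\label{bounds}
Let $U$ be optimal and let $Q\subset\Dom U$ be thick.
\begin{enumerate}
\item $\Hm_{\tau^{-4}}(Q^\infty)=\infty$.
\item Some $x\in Q^\infty$ satisfies $H(x_n)\ge n-(1+o(1))\kappa(n)$.
\item The defects of $Q^\infty$ satisfy \eqref{eq:trap}.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $Q(k)=\{q\in Q:\kappa(\abs{q})\ge k\}$.
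By Lemma \ref{tail} (b), $\kappa$ has bounded increments.
So thickness gives $c\in\N$ with $\lambda(Q(k))\ge2^{-k-c}$ for all $k\in\N$.
Given natural numbers $k_1<k_2<\dotsb$, choose $q_j\in Q(k_j)$
independently, with probabilities proportional to $2^{-\abs{q_j}}$.
Let $\mu$ be the law of $x=q_1q_2\dotsm$, and put
$K_j=\sum_{i\le j}(k_i+c)$.
The possible values $w$ of $q_1\dotsm q_j$ form a prefix-free set.
Each has probability at most $2^{K_j-\abs{w}}$ and satisfies
$\kappa(\abs{w})\ge k_j$.
Summing over the values that extend a string $s$, we get
\begin{equation}\label{eq:mass}
  \mu(s)\le2^{K_j-\abs{s}}\qquad\text{if }\kappa(\abs{s})<k_j.
\end{equation}

(a) Take $k_j=2^{j+c}-c-1$.
Then $K_j\le2^{j+c+1}-j=4k_{j-1}+4c+4-j$.
If $k_{j-1}\le\kappa(\abs{s})<k_j$, then \eqref{eq:mass} gives
\[
  \mu(s)\le2^{4c+4-j}\,2^{-\abs{s}}\tau(\abs{s})^{-4}.
\]
Since $j\to\infty$ as $\abs{s}\to\infty$, the mass distribution principle
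proves (a).

(b) We use the finite sums
\begin{equation}\label{eq:G}
  G(w)=\sum_{v\preceq w}2^{\abs{v}-H(v)}
\end{equation}
from the ample excess lemma of Miller and Yu \cite{MY}.
Let $P=\Dom U$.
As $P^j$ is prefix-free, exchanging the order of summation gives
$\sum_{w\in P^j}2^{-\abs{w}}G(w)\le\sum_v2^{-H(v)}\le1$.
Therefore
\[
  \varphi(m)=\sum_{j\ge1}j^{-2}\sum_{w\in P^j,\ \abs{w}=m}2^{-m}G(w)
\]
is summable, and it is lower semicomputable.
By Lemma \ref{tail} (a), the expectation of $G(q_1\dotsm q_j)$ is at most
\[
  j^22^{K_j}\sum_{m:\,\kappa(m)\ge k_j}\varphi(m)
  =O(j^22^{K_j-k_j})=O(j^22^{K_{j-1}}).
\]
By Markov's inequality and the Borel--Cantelli lemma, almost surely
$G(q_1\dotsm q_j)\le j^42^{K_{j-1}}$ for all large $j$.
Now take $k_j=j!$.
If $k_{j-1}\le\kappa(n)<k_j$, then $x_n\preceq q_1\dotsm q_j$.
So for large $n$,
\[
  n-H(x_n)\le K_{j-1}+4\log j=(1+o(1))k_{j-1}\le(1+o(1))\kappa(n).
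\]

(c) No point of $\Sh^U$ is random \cite[proof of Theorem 5.1]{Tadaki}; see
also \eqref{eq:count} below.
Combine (a), (b) and Theorem \ref{gap}.
\end{proof}

\begin{corollary}
Under the same assumptions, $\Hm_g(Q^\infty)=\infty$ for every recursive,
nondecreasing and unbounded $g\colon\N\to\N\setminus\{0\}$.
Moreover, a single $x\in Q^\infty$ satisfies $H(x_n)\ge n-g(n)-O(1)$ for
every such $g$.
\end{corollary}

\begin{proof}
Lemma \ref{tail} (c), applied to $\lfloor\log g\rfloor$, gives
$\kappa(n)=o(\log g(n))$.
\end{proof}

\begin{definition}[universal by adjunction]
A computer $U$ is \emph{universal by adjunction} if for every computer $C$
there is $r\in X$ such that $U(rp)=C(p)$ for all $p\in\Dom C$.
\end{definition}

\begin{theorem}\label{adj}
Let $U$ be universal by adjunction.
\begin{enumerate}
\item For every nondecreasing $g\colon\N\to(0,\infty)$,
\[
  \Hm_g(\Sh^U)=
  \begin{cases}
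    0&\text{if }\sum_ng(n)2^{-H(n)}<\infty,\\
    \infty&\text{otherwise.}
  \end{cases}
\]
\item For every nondecreasing unbounded $d\colon\N\to[0,\infty)$, computable
  or not, some $x\in\Sh^U$ satisfies $H(x_n)\ge n-d(n)-O(1)$.
\item $\delta_A(\Sh^U)=0$ and $\delta_H(\Sh^U)=1$.
\end{enumerate}
\end{theorem}

We prove this in Appendix \ref{pr-adj}.

\begin{remark}
By (a) and Theorem \ref{gap} (a), for such $U$ no measure $\Hm_g$
distinguishes $\Sh^U$ from the set of all nonrandom sequences.
Nonrandom sequences with the bound in (b) exist by the no-gap theorem of
Bienvenu and Downey \cite{BD}.
Part (b) finds them inside $\Sh^U$.
Theorem \ref{ordered} below shows that both (a) and (b) can fail if $U$ is
merely optimal.
\end{remark}

\section{Rearrangements of optimal computers}

\begin{definition}[rearrangement]
A computer $U'$ is a \emph{rearrangement} of $U$ if there is a partial
recursive bijection $\pi\colon\Dom U\to\Dom U'$ such that
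$\abs{\pi(p)}=\abs{p}$ and $U'(\pi(p))=U(p)$ for all $p\in\Dom U$.
\end{definition}

A rearrangement has the same complexity function as $U$, so it is optimal if
$U$ is.
It also has the same numbers $\Omega^D$, and its halting self-similar set is
generated by similarities with the same ratios.
Nevertheless, the following converse to Theorem \ref{bounds} holds.

\begin{theorem}\label{main}
Let $U$ be any optimal computer.
Let $a$ and $b$ be computable reals with $0\le a\le1$ and $1+a\le b\le4$.
Then $U$ has a rearrangement $U'$ such that
\[
  \delta_A(\Sh^{U'})=a,\qquad\delta_H(\Sh^{U'})=b.
\]
\end{theorem}

The construction is in Appendix \ref{pr-main}.
Here we develop the lower bounds that it needs, and apply them to the corner
$(1,4)$.
For $\theta=1$, the next lemma is the folklore lower bound for online
bidding \cite{CKNY}.

\begin{lemma}\label{bid}
Let $0<\theta\le1$ and $1<\alpha<(1+\sqrt\theta)^2$.
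There is $M$ with the following property.
If $j_1,j_2,\dotsc$ are positive and $S_l=j_1+\dots+j_l$, then among any $M$
consecutive indices there is an $l$ with
\begin{equation}\label{eq:costly}
  S_l+\theta j_{l+1}>\alpha j_l.
\end{equation}
\end{lemma}

\begin{proof}
Put $r_l=S_l/j_l\ge1$.
If \eqref{eq:costly} fails at $l$, then $r_l<\alpha$ and
$j_{l+1}/j_l\le(\alpha-r_l)/\theta$.
Since $r_{l+1}=1+r_lj_l/j_{l+1}$ and $r_l^2+\alpha\ge2\sqrt\alpha\,r_l$,
\[
  r_{l+1}-r_l\ge\frac{r_l^2-(1+\alpha-\theta)r_l+\alpha}{\alpha-r_l}
  \ge\frac{\theta-(\sqrt\alpha-1)^2}{\alpha}>0.
\]
This bounds the number of consecutive failures.
\end{proof}

For a string $p$, put
\[
  \psi(p,i)=\max\{\abs{u}-H(u\mid\Omega_i): u\preceq p,\ \abs{u}\le4i\}.
\]
This is the number of bits that can be saved near the start of $p$ when
$\Omega_i$ is known.

\begin{proposition}\label{lower}
Let $U$ be optimal.
Let $0<\theta\le1$, $b=(1+\sqrt\theta)^2$ and $0\le a\le\min\{1,b-1\}$.
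Let $J\subset\N$ contain the integer interval $[L,L^2]$ for infinitely many
$L$.
Suppose that, as $i\to\infty$, uniformly over the programs $p$ of rank at
least $i$,
\begin{align}
  \psi(p,i)&\ge\min\{ai,\theta\rho(\abs{p})\}-o(i),\label{eq:P1}\\
  \psi(p,i)&\ge\theta i-o(i)\qquad\text{if }i\in J.\label{eq:P2}
\end{align}
Then $\delta_A(\Sh^U)\ge a$ and $\delta_H(\Sh^U)\ge b$.
\end{proposition}

\begin{proof}
Put $H^*(s)=\min_{i\ge1}\{H(s\mid\Omega_i)+2\log i\}$.
Then $H^*\le H+O(1)$ and $\sum_s2^{-H^*(s)}<\infty$.
We show that every $x=q_1q_2\dotsm\in\Sh^U$ satisfies
\begin{equation}\label{eq:goal}
  \limsup_{n\to\infty}\frac{n-H(x_n)}{\kappa(n)}\ge a\quad(\text{if }a>0),
  \qquad
  \limsup_{n\to\infty}\frac{n-H^*(x_n)}{\kappa(n)}\ge b.
\end{equation}
The first inequality gives $\delta_A\ge a$.
The second gives $\delta_H\ge b$ by the covering principle, because
$H^*(s)\le\abs{s}-\alpha\kappa(\abs{s})$ implies
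$2^{-\abs{s}}\tau(\abs{s})^{-\alpha}\le2^{-H^*(s)}$.
Constants below may depend on $x$.

Choose a rational $\varepsilon>0$ with $\lambda(\Dom U)\le2^{-\varepsilon}$.
The Kraft--Chaitin theorem, applied to $(\Dom U)^m$, gives
\begin{equation}\label{eq:count}
  H(q_1\dotsm q_m)\le\abs{q_1\dotsm q_m}-\varepsilon m+O(\log(m+2)).
\end{equation}
Let $R_m$ be the largest rank among $q_1,\dots,q_m$.
Since $\abs{q_1\dotsm q_m}\le m\max_{r\le m}\abs{q_r}$,
Lemmas \ref{tail} (b) and \ref{rank} give
\begin{equation}\label{eq:pos}
  \kappa(\abs{q_1\dotsm q_m})\le R_m+O(\log(R_m+m+2)).
\end{equation}
If $m/(R_m+1)$ is unbounded, then both upper limits in \eqref{eq:goal} are
infinite by \eqref{eq:count} and \eqref{eq:pos}.
So assume that $m=O(R_m+1)$.

Let $j_1<j_2<\dotsb$ be the values greater than $1$ taken by $R_m$, and let
$m_l$ be the first $m$ with $R_m=j_l$.
Then $q_{m_l}$ has rank $j_l$.
Also $m_{l+1}=O(j_l)$, because $R_{m_{l+1}-1}=j_l$.
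Put $w_l=q_1\dotsm q_{m_{l+1}-1}$ and $S_l=j_1+\dots+j_l$.
The list $(j_1,\dots,j_l,m_1,\dots,m_{l+1})$ has a description of length
$O(\sum_{r\le l}\log j_r)=o(S_l)$.
From this list and $\Omega_i$, where $i\ge j_l$, one can enumerate all
concatenations of $m_{l+1}-1$ programs in which the $m_r$-th program has rank
at least $j_r$ for each $r\le l$.
This set contains $w_l$, and by Lemma \ref{rank} its weight is at most
$2^{-S_l+O(l)}$.
Hence $H(w_l\mid\Omega_i)\le\abs{w_l}-S_l+o(S_l)$, uniformly in $i\ge j_l$.

For $j_l\le i\le j_{l+1}$, let $u$ attain the maximum defining
$\psi(q_{m_{l+1}},i)$, and put $z=w_lu$.
Then $z$ is a prefix of $x$, and
\begin{equation}\label{eq:key}
\begin{split}
  H(z\mid\Omega_i)&\le\abs{z}-S_l-\psi(q_{m_{l+1}},i)+o(S_l),\\
  \kappa(\abs{z})&\le j_l+O(\log i).
\end{split}
\end{equation}
The second line follows from \eqref{eq:pos}, Lemma \ref{tail} (b) and
$\abs{u}\le4i$.
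Fix $\alpha$ with $1<\alpha<b$, and let $M$ be given by Lemma \ref{bid}.

For the first part of \eqref{eq:goal}, let $l$ tend to infinity through the
indices satisfying \eqref{eq:costly}, and take $i=j_l$.
Then
\[
  T=S_l+\min\{aj_l,\theta j_{l+1}\}\ge\min\{1+a,\alpha\}\,j_l.
\]
Adding a description of $\Omega_i$ to \eqref{eq:key} and using
\eqref{eq:P1}, we get $\abs{z}-H(z)\ge(1-o(1))T-j_l$.
Also $\kappa(\abs{z})\le(1+o(1))j_l$.
So for $a>0$ the first upper limit is at least $\min\{a,\alpha-1\}$, which
tends to $a$ as $\alpha\to b$.

For the second part, take a large $L$ with $[L,L^2]\subset J$.
Let $l_0$ be the last index with $j_{l_0}\le L$, and let $l\ge l_0$ be the
first index satisfying \eqref{eq:costly}.
A failure of \eqref{eq:costly} at $r$ implies
$j_{r+1}\le(\alpha/\theta)j_r$.
Hence $j_l\le(\alpha/\theta)^ML$, while $j_{l+1}>L$.
Take $i=\min\{j_{l+1},L^2\}$, which belongs to $J$.
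For large $L$ we have $\theta L^2>\alpha j_l$.
Therefore $i\ge j_l$ and $T'=S_l+\theta i>\alpha j_l$.
As $L\to\infty$ we have $l\to\infty$, and \eqref{eq:key} and \eqref{eq:P2}
give
\[
  \abs{z}-H^*(z)\ge(1-o(1))T',\qquad
  \kappa(\abs{z})\le(1/\alpha+o(1))T'.
\]
So the second upper limit is at least $\alpha$.
Let $\alpha\to b$.
\end{proof}

\begin{definition}[ordered]
An infinite prefix-free set is \emph{ordered} if it has a recursive
enumeration $y_0,y_1,\dotsc$ with $0.y_0<0.y_1<\dotsb$.
A computer is ordered if its domain is.
\end{definition}

\begin{lemma}\label{pack}
\
\begin{enumerate}
\item Let $P\subset X$ be infinite and r.e., with $\lambda(P)<\eta\le1$.
  There is a length-preserving partial recursive bijection from $P$ onto an
  ordered set $Z$ such that $0.p+2^{-\abs{p}}\le\eta$ for all $p\in Z$.
\item Let $Z$ be ordered.
  Then $\psi(p,i)\ge i-O(1)$ for all large $i$ and all $p\in Z$ of rank at
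  least $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose a finite part of $P$ whose complement in $P$ has weight less than
$\eta-\lambda(P)$.
List that part first, in order of nondecreasing length, and then enumerate
the rest.
Starting from $0$, assign to each $p$ in turn the leftmost dyadic interval of
length $2^{-\abs{p}}$ that lies to the right of the intervals already used.
The finite part leaves no gaps, and each later $p$ leaves a gap shorter than
$2^{-\abs{p}}$.
So all the intervals lie in $[0,\eta]$.
Map $p$ to the string naming its interval.

(b) Let $\beta(n)=0.y_e$, where $y_e$ is the first string of length at least
$n$ in the ordered enumeration.
This sequence is computable and nondecreasing, and its limit is
$\beta=\sup_e0.y_e$.
Lemma \ref{tail} (a), applied to its increments, gives
$\beta-\beta(n)=O(\tau(n))$.
From $\Omega_i$ we compute the least $N$ with $\rho(N)\ge i$.
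If $p\in Z$ has rank at least $i$, then $\abs{p}\ge N$, so
\[
  0\le0.p-\beta(N)\le\beta-\beta(N)=O(2^{-i}).
\]
For large $i$ we have $\abs{p}\ge i$, because $\rho(n)=O(\log(n+2))$.
Thus the first $i$ bits of $p$ belong to a list of bounded size computed from
$\Omega_i$.
\end{proof}

\begin{theorem}\label{ordered}
Every optimal computer has an ordered rearrangement.
If $U$ is optimal and ordered and $Q\subset\Dom U$ is thick, then
$\delta_A(Q^\infty)=1$ and $\delta_H(Q^\infty)=4$.
\end{theorem}

\begin{proof}
The first assertion is Lemma \ref{pack} (a) with $\eta=1$.
By Lemma \ref{pack} (b), Proposition \ref{lower} applies with $a=\theta=1$
and $J=\N$.
This gives the lower bounds for $\Sh^U$, and hence for its subset
$Q^\infty$.
Theorem \ref{bounds} gives the upper bounds.
\end{proof}

\begin{example}
The sets $\Sh$ and $\So$ have the same dimensions
\cite[Theorems 5.1 and 5.2]{Tadaki}, but their defects can be at opposite
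corners of the trapezoid.
Let $U_1$ be universal by adjunction, and let $U_2$ be an ordered
rearrangement of it.
Define $U(10p)=U_1(p)$ and $U(0p)=U_2(p)$.
Then $U$ is universal by adjunction, so $\Sh^U$ has defects $(0,1)$.
All shortest $U$-programs belong to the ordered optimal computer
$0p\mapsto U_2(p)$.
So $\So^U(f,W)$ has defects $(1,4)$ for every optimal code $f$ and every
infinite r.e.\ set $W$.
\end{example}

\appendix
\section{Appendix}

\subsection{The proof of Theorem \ref{adj}}\label{pr-adj}

Put $\ell_j=\abs{p_j}+1$.
Then $\sum_j2^{-\ell_j}<1/2$, and by Lemma \ref{rank} there is
$\varepsilon>0$ with
\begin{equation}\label{eq:ell}
  \sum_{j\ge N}2^{-\ell_j}\ge\varepsilon\tau(N)\qquad\text{for all }N.
\end{equation}
Let $B_j$ consist of the concatenations of $j$ blocks, of lengths
$\ell_0,\dots,\ell_{j-1}$, none of which is all zeros.
Then $\lambda(B_j)\ge1/2$, and the strings in $B_j$ have a common length,
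which is at least $j$.
The set
\[
  V=\{y0^{\ell_j}: j\in\N,\ y\in B_j\}
\]
is recursive and prefix-free.
Since $U$ is universal by adjunction, there is $r\in X$ with
$rV\subset\Dom U$.

\begin{proof}[Proof of Theorem \ref{adj}]
(a) The convergent case is Theorem \ref{gap} (a).
Suppose that the series diverges.
Then $g$ is unbounded, and summation by parts with \eqref{eq:ell} gives
\begin{equation}\label{eq:div}
  \sum_jg(j)2^{-\ell_j}=\infty.
\end{equation}
Call $2^{-\abs{s}}g(\abs{s})$ the \emph{cost} of $s$.
Put $\eta=2^{-\abs{r}-2}$, and let $S\subset X$ have total cost less than
$\eta g(0)$.
We find a point of $\Sh^U$ with no prefix in $S$.

Say that $w$ is \emph{free} if it has no prefix in $S$ and its extensions in
$S$ have total cost less than $\eta2^{-\abs{w}}g(\abs{w})$.
The empty string is free.
It suffices to show that each free $w$ has a free extension $wrv$ with
$v\in V$.

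Since $g$ is nondecreasing, the extensions of $w$ in $S$ have weight less
than $2^{-\abs{wr}}/4$.
So the set $B_j'$ of those $y\in B_j$ for which $wry$ has no prefix in $S$
has weight at least $1/4$.
Suppose that no string $z=wry0^{\ell_j}$ with $j\in\N$ and $y\in B_j'$ is
free.
For each such $z$, at least one of the following holds.
\begin{itemize}
\item Some $s\in S$ satisfies $wry\prec s\preceq z$.
  Its cost is at least $2^{-\abs{z}}g(j)$.
\item The extensions of $z$ in $S$ have total cost at least
  $\eta2^{-\abs{z}}g(j)$.
\end{itemize}
A given $s$ occurs in the first alternative for at most one $z$, since its
length determines $j$ and its bits then determine $y$.
It occurs in the second for at most one $z$, since $V$ is prefix-free.
Hence twice the total cost of $S$ is at least
\[
  \eta2^{-\abs{wr}}\sum_j\lambda(B_j')\,2^{-\ell_j}g(j),
\]
which is infinite by \eqref{eq:div}.
This is a contradiction.

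We have proved that $\Hm_g(\Sh^U)\ge\eta g(0)$.
Replacing $g$ by $\max\{g,g(N)\}$ changes neither the measure nor the
divergence of the series.
So $\Hm_g(\Sh^U)\ge\eta g(N)$ for all $N$, and the measure is infinite.

(b) With $G$ as in \eqref{eq:G}, put
\[
  M(w)=G(w)+2^{\abs{w}}\sum_{v\succ w}2^{-H(v)}.
\]
This function is lower semicomputable, $M(\Lambda)\le1$, and
$M(w0)+M(w1)=2M(w)$.
Also $\abs{v}-H(v)\le\log M(w)$ whenever $v\preceq w$.

Let $w$ satisfy $M(w)\le2^{d(\abs{w})}$, as $\Lambda$ does.
By Markov's inequality, the set
$B_j''=\{y\in B_j:M(wry)\le4M(wr)\}$ has weight at least $1/4$.
The function
\[
  \varphi(j)=\sum_{y\in B_j}2^{-\abs{y}-\ell_j}M(wry0^{\ell_j})
\]
is lower semicomputable.
Its sum is at most $M(wr)$, because $V$ is prefix-free.
Thus $\sum_{j\ge N}\varphi(j)=O(\tau(N))$, with a constant depending on $w$.
By \eqref{eq:ell}, the strings $y0^{\ell_j}$ with $j\ge N$ and $y\in B_j''$
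have weight at least $\varepsilon\tau(N)/4$.
Hence one of them satisfies $M(wry0^{\ell_j})\le C_w$, where $C_w$ does not
depend on $N$.

Choose $N$ with $2^{d(N)}\ge C_w$, and let $w'=wry0^{\ell_j}$ be the
resulting string.
Then $M(w')\le2^{d(\abs{w'})}$.
If $w\preceq v\preceq wry$, then
\[
  \abs{v}-H(v)\le\log(4M(wr))\le d(\abs{v})+\abs{r}+2.
\]
If $wry\preceq v\preceq w'$, then
$\abs{v}-H(v)\le d(N)\le d(\abs{v})$.
Repeating the step from $w$ to $w'$ produces the required point.

(c) Part (b), with $d=\sqrt\kappa$, gives $\delta_A=0$.
Every tail of $\sum_n2^{-H(n)}/\tau(n)$ is at least $1$, so this series
diverges and (a) gives $\delta_H\le1$.
Theorem \ref{gap} gives $\delta_H\ge1$.
\end{proof}

\subsection{The proof of Theorem \ref{main}}\label{pr-main}

We need many programs of one length.
Estimates of the following kind are known (see \cite{CNSS}); we include a
proof.

\begin{lemma}\label{window}
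For each optimal $U$ there is $c_0$ such that, for every $N$, some $n\ge N$
is the length of at least $2^{n-H(N)-c_0}$ programs of $U$.
\end{lemma}

\begin{proof}
Let $\nu(n)$ count the programs of length $n$.
A string of length $m-H(m)-e$ can be described by a self-delimiting code for
$e$, a shortest $U_0$-program for $m$, and the string itself.
For a suitable fixed $e$, all such strings therefore have $H_U\le m$.
So $\sum_{n\le m}\nu(n)\ge2^{m-H(m)-e}$ for large $m$.
On the other hand, $H(m)\le H(m-j)+2\log(j+2)+O(1)$, and hence
\[
  \nu(m-j)=O\bigl((j+2)^22^{-j}\,2^{m-H(m)}\bigr).
\]
For a suitable fixed $j_0$, the terms with $j>j_0$ contribute at most half of
the lower bound.
Thus $\nu(n)\ge2^{m-H(m)-O(1)}$ for some $n\in[m-j_0,m]$.
Take $m=N+j_0$, and enlarge $c_0$ to cover the finitely many small $N$.
\end{proof}

We shall reserve a batch of programs for each string $\sigma$ that is a
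possible lower approximation to $\Omega$.
These programs are renamed so that they begin with selected bits of $\sigma$
and then continue almost freely.
All other programs are packed from left to right.
Strings $\sigma$ of even length will realize the Hausdorff defect, and
strings of odd length the algorithmic defect.

\begin{proof}[Proof of Theorem \ref{main}]
Put $\theta=(\sqrt b-1)^2$, a computable real in $[0,1]$.

\medskip\noindent\emph{Step 1: the selected bits.}
All intervals in this step are intervals of integers.
For $l\ge1$ put $e_l=3^{5^l}$, and define
\[
  A=\{i\ge1:\lfloor ai\rfloor>\lfloor a(i-1)\rfloor\}\cup
    \bigcup_l(e_l,e_l^4],\qquad
  J=\bigcup_l[e_l^2,e_l^4].
\]
Then $A$ is recursive, and $A(i)=\#(A\cap[1,i])$ satisfies
\begin{equation}\label{eq:A}
  A(i)\ge\lfloor ai\rfloor,\qquad
  A(i)\ge i-\sqrt i\ \ (i\in J),\qquad
  A(e_l)\le ae_l+e_l^{4/5}.
\end{equation}
For $k\ge1$, let $A_k=[1,\lfloor\theta k\rfloor]$ if $k$ is even, and
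$A_k=A\cap[1,k]$ if $k$ is odd.
Let $\bar k$ be $1^{\lfloor\log k\rfloor}0$ followed by the last
$\lfloor\log k\rfloor$ binary digits of $k$.
These strings form a prefix-free set.
Write $\sigma|I$ for the string of bits of $\sigma$ at the positions in $I$,
in increasing order.
For an integer $c\ge1$ to be chosen, and a string $\sigma$ of length $k$, put
\[
  h(\sigma)=1^c\,\bar k\,(\sigma|A_k),\qquad
  z(k)=k-\#A_k+1,\qquad
  d(k)=c+\abs{\bar k}+k+1.
\]
We call $h(\sigma)$ the \emph{header} of $\sigma$.
Distinct headers are incomparable, and $\abs{h(\sigma)}+z(k)=d(k)$.

\medskip\noindent\emph{Step 2: reserving programs.}
Enumerate the nonempty strings $\sigma$ with $0.\sigma<\Omega$, recursively
and without repetition, as $\sigma_1,\sigma_2,\dotsc$.
For such a string, let $\st(\sigma)$ be the least $s$ with
$0.\sigma\le\omega(s)$.
Set $n_0=0$.
At step $t\ge1$, with $k=\abs{\sigma_t}$, put
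\[
  N_t=n_{t-1}+\st(\sigma_t)+2d(k).
\]
Enumerate $\Dom U$ from the beginning until, for some $n\ge N_t$, exactly
$2^{n-d(k)-1}$ programs of length $n$ have appeared.
Let $n_t$ be this length, and let $P_t$ be the set of these programs.

If the earlier steps terminate, then $N_t$ is computable from
$(c,\sigma_t)$.
Hence $H(N_t)\le\abs{\bar k}+k+2\log c+O(1)$, with a constant independent of
$c$ and $t$.
Fix $c$ so large that this bound implies $H(N_t)+c_0\le d(k)+1$, and also
that $\lambda(\Dom U)<1-2^{-c}$.
By Lemma \ref{window} and induction, all steps terminate.
The sequence $n_t$ is recursive and strictly increasing, so the sets $P_t$
are disjoint and their union is recursive.

\medskip\noindent\emph{Step 3: renaming.}
With $k=\abs{\sigma_t}$, consider the $2^{n_t-d(k)}$ strings
\begin{equation}\label{eq:form}
  h(\sigma_t)\,y\,0^{z(k)},\qquad\abs{y}=n_t-d(k).
\end{equation}
For each $t'<t$ with $h(\sigma_{t'})=h(\sigma_t)$, discard those whose prefix
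of length $n_{t'}$ ends in $0^{z(k)}$.
Since $d(k)\le n_{t'}\le n_t-z(k)$, this condition concerns only bits of $y$,
and it discards a fraction $2^{-z(k)}$ of the strings.
At most $2^{z(k)-1}$ strings $\sigma$ share this header.
So at least half of the strings \eqref{eq:form} remain.
Let $V_t$ consist of the lexicographically first $2^{n_t-d(k)-1}$ of them.
By construction, $V=\bigcup_tV_t$ is recursive and prefix-free.
Let $\pi$ map $P_t$ onto $V_t$ in lexicographic order.

The set $\Dom U\setminus\bigcup_tP_t$ is r.e., and it is infinite because
$\Dom U$ is not recursive.
Let $\pi$ map it onto an ordered set $Z$ by Lemma \ref{pack} (a), with
$\eta=1-2^{-c}$.
The elements of $Z$ are incomparable with $1^c$, so $Z\cup V$ is prefix-free.
Thus $U'=U\circ\pi^{-1}$ is a rearrangement of $U$ with domain $Z\cup V$.

\medskip\noindent\emph{Step 4: the lower bounds.}
If $\theta=0$, then $(a,b)=(0,1)$ and Theorem \ref{bounds} gives the lower
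bounds.
For $\theta>0$ we verify \eqref{eq:P1} and \eqref{eq:P2}.
Let $i$ be large, and let $p\in\Dom U'$ have rank $j\ge i$.

If $p\in Z$, then $\psi(p,i)\ge i-O(1)$ by Lemma \ref{pack} (b).
Otherwise $p\in V_t$ for some $t$.
Put $\sigma=\sigma_t$, $k=\abs{\sigma}$ and $s=\st(\sigma)$.
If $k\ge2^i$, then $p$ begins with $1^i$, and again $\psi(p,i)\ge i-O(1)$.
So assume that $k<2^i$.

Since $n_t$ is computable from $\sigma$, we have
$j\le H(n_t)+O(1)\le k+2\log k+O(1)$.
Hence
\begin{equation}\label{eq:kj}
  k\ge j-O(\log j).
\end{equation}
The function
$f(n)=\max\{n_{t'}:\abs{\sigma_{t'}}\le n+1,\ \st(\sigma_{t'})\le n\}$ is
total recursive, and $n_t\le f(\max\{k,s\})$.
By Lemmas \ref{rank} and \ref{tail} (b),
\[
  i\le\kappa(n_t)+O(1)\le\max\{\kappa(k),\kappa(s)\}+O(1).
\]
But $\kappa(k)\le H(2^i)=O(\log i)$.
So $\kappa(s)\ge i-O(1)$, and in particular $s\ge1$.
Therefore
\[
  0<\Omega-0.\sigma<\Omega-\omega(s-1)=O(\tau(s))=O(2^{-i}).
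\]
It follows that the first $i$ bits of $\sigma000\dotsm$ belong to a list of
bounded size computed from $\Omega_i$.
The prefix $u=1^c\,\bar k\,(\sigma|(A_k\cap[1,i]))$ of $p$ therefore
satisfies $H(u\mid\Omega_i)\le\abs{\bar k}+O(1)$.
As $\abs{u}\le c+3i\le4i$, we obtain
\[
  \psi(p,i)\ge\#(A_k\cap[1,i])-O(1).
\]
By \eqref{eq:kj}, the right side is at least $\min\{i,\theta j\}-o(i)$ for
even $k$, and at least $A(i)-o(i)$ for odd $k$.
In view of \eqref{eq:A} and $j\ge i$, either bound implies \eqref{eq:P1} and
\eqref{eq:P2}.
Proposition \ref{lower} now gives $\delta_A\ge a$ and $\delta_H\ge b$.

\medskip\noindent\emph{Step 5: measures on $\Sh^{U'}$.}
For $k\ge1$, let $t$ be the index with $\sigma_t=\Omega_k$, and put
$Y_k=V_t$ and $n(k)=n_t$.
Since $n(k)\ge\st(\Omega_k)$, we have $\rho(n(k))\ge k$.
Since also $n(k)\ge2z(k)$, Lemmas \ref{rank} and \ref{tail} (b) give
\begin{equation}\label{eq:long}
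  \kappa(n(k)-z(k))\ge k-O(1).
\end{equation}
Given $k_1,k_2,\dotsc\ge2$, choose $v_l\in Y_{k_l}$ uniformly and
independently.
Let $\mu$ be the law of $x=v_1v_2\dotsm$, and put
$D_l=\sum_{r\le l}(d(k_r)+1)$.
Each value of $v_1\dotsm v_l$ has probability $2^{D_l-\abs{v_1\dotsm v_l}}$.

For $n>n(k_1)$, write $x_n=v_1\dotsm v_lu$, where $u$ is a nonempty prefix of
$v_{l+1}$.
Call $n$ \emph{late} if $u$ enters the final block $0^{z(k_{l+1})}$ in
\eqref{eq:form}, and \emph{early} otherwise.
For early $n$, let $m$ be the number of bits of $\Omega|A_{k_{l+1}}$ that $u$
contains in its header.
For late $n$, let $m=\abs{v_{l+1}}-\abs{u}$.
In either case $m\le k_{l+1}$.
The numbers $l$ and $m$, and whether $n$ is early or late, depend only on $n$.
Exactly half of the choices of $y$ in \eqref{eq:form} occur in
$Y_{k_{l+1}}$.
Together with \eqref{eq:long}, this gives
\begin{align}
  \log\mu(x_n)&\le-n+D_l+m+O(\log k_{l+1}),&
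  \kappa(n)&\ge k_l-O(1)&&(n\text{ early}),\label{eq:early}\\
  \log\mu(x_n)&\le-n+D_{l+1},&
  \kappa(n)&\ge k_{l+1}-O(1)&&(n\text{ late}).\label{eq:late}
\end{align}

\medskip\noindent\emph{Step 6: $\delta_H\le b$.}
Fix $\gamma>1$ and take the even numbers $k_l=2\lceil\gamma^l\rceil$.
Then $D_l=(\gamma/(\gamma-1)+o(1))k_l$, and $m\le\theta k_{l+1}$ for early
$n$.
Let $\alpha>\gamma/(\gamma-1)+\theta\gamma$.
By \eqref{eq:early} and \eqref{eq:late},
$\mu(s)\le2^{-\abs{s}}\tau(\abs{s})^{-\alpha}$ for all sufficiently long $s$.
The mass distribution principle gives
\[
  \delta_H(\Sh^{U'})\le
  \inf_{\gamma>1}\Bigl(1+\theta+\frac1{\gamma-1}+\theta(\gamma-1)\Bigr)
  =(1+\sqrt\theta)^2=b.
\]

\medskip\noindent\emph{Step 7: $\delta_A\le a$.}
Now take the odd numbers $k_l=e_l$.
Then $D_l=(1+o(1))k_l$ and $\log k_{l+1}=o(k_l)$.
We use the information about $\Omega$ contained in $x_n$.
Define the \emph{class} $\chi$ of $n$ to consist of $l$, $m$, and the word
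``early'' or ``late''.
For each $l$ there are $O(k_{l+1})$ classes.
Each contains finitely many $n$ and satisfies $H(\chi)=O(\log k_{l+1})$.
Put
\[
  I_\chi=
  \begin{cases}
    [1,k_l]\cup\{\text{the first $m$ elements of }A\}
      &\text{if $\chi$ is early},\\
    [1,k_{l+1}]&\text{if $\chi$ is late}.
  \end{cases}
\]
A fixed partial recursive function $\Phi$ computes $\Omega|I_\chi$ from
$(x_n,\chi)$.
Indeed, we can parse $x_n$ into elements of $V$ and a remainder, and the
length of an element of $V_t$ determines $t$ and hence $\sigma_t$.
In the early case, $v_l$ gives $\Omega_{k_l}$ and the header in $u$ gives the
other bits.
In the late case, appending $m$ zeros completes $v_{l+1}$, which gives
$\Omega_{k_{l+1}}$.

The string $\Omega_{k_{l+1}}$ is recovered from $\chi$, $\Omega|I_\chi$, and
its remaining $k_{l+1}-\#I_\chi$ bits.
Since $\Omega$ is random, $H(\Omega|I_\chi)\ge\#I_\chi-O(\log k_{l+1})$.
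Let $W_\chi$ be the set of all possible values of $x_n$ with $n$ in the class
$\chi$.
Apply the coding theorem to the function
$s\mapsto\sum_{(w,\chi):\,\Phi(w,\chi)=s}2^{-H(w)-H(\chi)}$.
It gives
\[
  \Sigma_\chi=\sum_{w\in W_\chi}2^{-H(w)}
  \le2^{H(\chi)-H(\Omega|I_\chi)+O(1)}
  \le2^{-\#I_\chi+O(\log k_{l+1})}.
\]
The strings $w\in W_\chi$ with $2^{-H(w)}>k_{l+1}^2\Sigma_\chi\,\mu(w)$ have
total $\mu$-measure at most $k_{l+1}^{-2}$.
These bounds are summable over all classes.
By the Borel--Cantelli lemma, for $\mu$-almost every $x$ and all large $n$,
\begin{equation}\label{eq:gain}
  H(x_n)\ge-\log\mu(x_n)+\#I_\chi-O(\log k_{l+1}).
\end{equation}
For late $n$, \eqref{eq:late} and \eqref{eq:gain} give
\[
  n-H(x_n)\le D_{l+1}-k_{l+1}+O(\log k_{l+1})=o(\kappa(n)).
\]
For early $n$ we have $\#I_\chi\ge k_l+m-A(k_l)$.
So \eqref{eq:early}, \eqref{eq:gain} and \eqref{eq:A} give
\[
  n-H(x_n)\le D_l-k_l+A(k_l)+O(\log k_{l+1})\le(a+o(1))\kappa(n).
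\]
Thus $\delta_A(\Sh^{U'})\le a$, which completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Andreev} M.~Andreev,
Busy beavers and Kolmogorov complexity, arXiv:1703.05170.

\bibitem{BV} V.~Beresnevich and S.~Velani,
A mass transference principle and the Duffin--Schaeffer conjecture for
Hausdorff measures, \emph{Ann. of Math.} 164 (2006), 971--992.

\bibitem{BT} A.~S.~Besicovitch and S.~J.~Taylor,
On the complementary intervals of a linear closed set of zero Lebesgue
measure, \emph{J. London Math. Soc.} 29 (1954), 449--459.

\bibitem{BD} L.~Bienvenu and R.~Downey,
Kolmogorov complexity and Solovay functions, STACS 2009; arXiv:0902.1041.

\bibitem{BS} L.~Bienvenu and A.~Shen,
Random semicomputable reals revisited, in \emph{Computation, Physics and
Beyond}, LNCS 7160, Springer, 2012; arXiv:1110.5028.

\bibitem{CNSS} C.~S.~Calude, A.~Nies, L.~Staiger and F.~Stephan,
Universal recursively enumerable sets of strings,
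\emph{Theoret. Comput. Sci.} 412 (2011), 2253--2261.

\bibitem{Chaitin} G.~J.~Chaitin,
A theory of program size formally identical to information theory,
\emph{J. ACM} 22 (1975), 329--340.

\bibitem{CKNY} M.~Chrobak, C.~Kenyon, J.~Noga and N.~E.~Young,
Incremental medians via online bidding,
\emph{Algorithmica} 50 (2008), 455--478; arXiv:cs/0504103.

\bibitem{DH} R.~G.~Downey and D.~R.~Hirschfeldt,
\emph{Algorithmic Randomness and Complexity}, Springer, 2010.

\bibitem{JR} T.~Jordan and M.~Rams,
Increasing digit subsystems of infinite iterated function systems,
arXiv:1010.5153.

\bibitem{Kucera} A.~Ku\v{c}era,
Measure, $\Pi^0_1$-classes and complete extensions of PA, in
\emph{Recursion Theory Week}, Lecture Notes in Math. 1141, Springer, 1985,
245--259.

\bibitem{MU} R.~D.~Mauldin and M.~Urba\'nski,
Dimensions and measures in infinite iterated function systems,
\emph{Proc. London Math. Soc.} 73 (1996), 105--154.

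\bibitem{Miao} Y.~Miao,
A comparison of gauge dimension and effective dimension, arXiv:2602.00435.

\bibitem{MY} J.~S.~Miller and L.~Yu,
On initial segment complexity and degrees of randomness,
\emph{Trans. Amer. Math. Soc.} 360 (2008), 3193--3210.

\bibitem{Ryabko} B.~Ya.~Ryabko,
Coding of combinatorial sources and Hausdorff dimension,
\emph{Soviet Math. Dokl.} 30 (1984), 219--222.

\bibitem{Staiger93} L.~Staiger,
Kolmogorov complexity and Hausdorff dimension,
\emph{Inform. and Comput.} 103 (1993), 159--194.

\bibitem{Staiger17} L.~Staiger,
Exact constructive and computable dimensions,
\emph{Theory Comput. Syst.} 61 (2017), 1288--1314.

\bibitem{Tadaki} K.~Tadaki,
A generalization of Chaitin's halting probability $\Omega$ and halting
self-similar sets, \emph{Hokkaido Math. J.} 31 (2002), 219--253.

\end{thebibliography}

\end{document}
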